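# Technical Report: How Many Spare Components Does Nonlinear Graph-Structured Sparse Recovery Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for graph-structured sparse optimization assume that the cost function is well conditioned on a family of supports. We ask how many connected components these supports must be allowed to have. Suppose that the target has $g$ components, and that Weak Restricted Strong Convexity (WRSC) holds with constant $\delta$ on supports with $g+s$ components. For least squares with $g\ge2$ and small $\delta$, no spare component is needed. For general nonlinear costs we prove that the threshold is $s=g\,e^{-\Theta(1/\delta)}$. Above it, a new algorithm, Graph-Cmp, converges geometrically with nearly-linear work per iteration. Below it, even a convex cost can have two sparse global minimizers, and finding a unique one can take exponentially many queries. In particular, one spare component suffices when $\delta$ is a small multiple of $1/\log g$, whereas no positive $\delta$ suffices without one. We locate the critical $\delta$ for uniqueness within a factor $3+o(1)$. The results also cover ordinary $k$-sparsity.

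## 1 Introduction

In many estimation tasks on networks, the unknown vector is concentrated on a few connected regions. Such tasks lead to the problem
$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)\quad\text{s.t.}\quad \operatorname{supp}(\mathbf x)\subseteq S\ \text{ for some } S\in\mathbb M(k,g),\tag{1}$$
where $\mathbb M(k,g)$ consists of the sets with at most $k$ nodes and at most $g$ connected components. Hegde et al. [2015] gave a nearly-linear time framework for least squares. Chen and Zhou [2016] extended it to differentiable $f$ with the algorithm Graph-Mp. They assume WRSC on $\mathbb M(8k,g)$, which enlarges the number of nodes but keeps the number of components fixed.

Earlier work on the size of such a family divides into **linear** and **nonlinear** results. For $k$-sparse linear models, restricted isometry of order below $2k$ is enough. The condition $\delta_k<1/3$ gives recovery for $k\ge2$ [Cai and Zhang, 2013], and sharp constants are known for orders $tk$ with $t<4/3$ [Zhang and Li, 2018]. For nonlinear costs, the analyses use order $4k$ [Bahmani et al., 2013], order $3k$ [Yuan et al., 2014], or at least the sum of the target and output sparsities [Jain et al., 2014; Axiotis and Sviridenko, 2021]. On graphs, Zhou et al. [2019] assume conditioning on unions of three model supports. The recent hardness result of Lin et al. [2026] concerns least squares with large condition numbers. We know of no work that determines what happens to a general nonlinear cost when the family cannot hold the target and an iterate together.

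Two observations guide our answer. 1) **Erasing components makes room.** Two vectors with no common admissible support can be joined by a path that erases the components of one and then builds those of the other. Each erased component lets us test the gradient on one more component. Along a suitable path the errors form a harmonic sum, of size $\delta\ln(g/s)$. 2) **A convex cost can use all of this room.** A gradient can drift by order $\delta$ on each of $\ln(g/s)$ distance scales. Once the total drift reaches one, it can hide a minimizer completely. Our contributions are the following:

- **An efficient algorithm for any positive number of spare components.** Let $s\ge1$ and $L=2+\ln(1+g/s)$. On every graph, Graph-Cmp converges geometrically and stably when $\delta\le1/(1000L)$. It uses the known head and tail approximations without boosting.
- **A matching lower bound for convex costs.** A sparse stationary point is unique when $\delta<1/(L+1)$. At $\delta=(3+o(1))/\ln(g/s)$, uniqueness can fail and recovery can require exponentially many queries. For $s=0$ this happens at every $\delta>0$, so the hypothesis stated for Graph-Mp must be strengthened.
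- **A separation of linear and nonlinear models.** For $k$-sparsity with a condition of order $k+1$, the tolerable $\delta$ is an absolute constant for least squares and $\Theta(1/\log k)$ for convex costs.

Section 2 fixes the model, and Section 3 gives the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 specializes them, and Section 7 lists open questions.

## 2 Graph-Structured Sparsity Model

Let $\mathbb G=([n],\mathbb E)$ be a graph, and let $\gamma(S)$ count the components of the subgraph induced by $S$. For $1\le g\le k$, put
$$\mathbb M(k,g)=\{S\subseteq[n]: |S|\le k,\ \gamma(S)\le g\}.$$
A *model vector* is a feasible point of (1). We write $\mathbf x_S$ for $\mathbf x$ with the entries outside $S$ set to zero, and $\mathbb R^S$ for the vectors supported in $S$. Vector norms are Euclidean and matrix norms are spectral.

We use two routines of Hegde et al. [2015], with unit edge weights. Each takes time $O((n+|\mathbb E|)\log^3 n)$.

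- **Tail approximation.** $\mathrm T(\mathbf b)$ is a set $S\in\mathbb M(k_T,g)$ with $\|\mathbf b-\mathbf b_S\|\le c_T\min_{S'\in\mathbb M(k,g)}\|\mathbf b-\mathbf b_{S'}\|$, where $c_T=\sqrt7$.
- **Head approximation.** For $1\le t\le g$, $\mathrm H_t(\mathbf z)$ is a set $S\in\mathbb M(k_H,t)$ with $\|\mathbf z_S\|\ge c_H\max_{S'\in\mathbb M(k,t)}\|\mathbf z_{S'}\|$, where $c_H=1/\sqrt{14}$.

One may take $k_T=5k+g$ and $k_H=2k+g$. Set $K=k+k_H+k_T\le10k$. The sizes $5k$ and $2k$ quoted by Chen and Zhou give $K=8k$. Our proofs do not depend on which values are used.

## 3 Problem Statement and Algorithm

For a differentiable $f$ and a step size $\xi>0$, write $\Psi(\mathbf x)=\mathbf x-\xi\nabla f(\mathbf x)$.

**Definition 1 (WRSC with $s$ spare components).** For an integer $s\ge0$, the function $f$ is $(\delta,s)$-WRSC if
$$\|(\Psi(\mathbf x)-\Psi(\mathbf y))_S\|\le\delta\|\mathbf x-\mathbf y\|\qquad\text{for all }S\in\mathbb M(K,g+s),\ \ \mathbf x,\mathbf y\in\mathbb R^S.$$

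This is the $(\xi,\delta,\mathbb M(K,g+s))$-WRSC condition of Chen and Zhou [2016], which derives from Yuan et al. [2014]. It says nothing about $f$ away from these subspaces. Given $\xi$ and access to values and gradients of $f$, we want to recover a model vector $\mathbf x^*$ with error proportional to
$$\varepsilon=\xi\max_{I\in\mathbb M(K,g)}\|\nabla_I f(\mathbf x^*)\|.$$

We will see that the gradient can be trusted on about as many new components as the current support $A$ is missing. Algorithm 1 therefore contracts $A$ to one node, so that extensions of existing components are not counted separately. It tries logarithmically many component budgets and lets the function value choose among them. Limiting the number of new coordinates is an idea from partial hard thresholding [Jain et al., 2011].

> **Algorithm 1: Graph-Cmp (contracted matching pursuit)**
>
> 1. Set $\mathbf x^0=\mathbf 0$ and $A=\emptyset$.
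> 2. For $i=0,1,2,\dots$:
>    1. Compute $\mathbf z=\nabla f(\mathbf x^i)$.
>    2. Form $\mathbb G/A$ by merging $A$, if nonempty, into one node of value $0$. Every other node $j$ has value $z_j$.
>    3. For each $t\in\{\min(2^j,g):j\ge0\}$:
>       - Let $\Gamma$ be the output of $\mathrm H_t$ on $\mathbb G/A$, without the merged node.
>       - Put $\Omega=A\cup\Gamma$ and $\mathbf b=\mathbf x^i-\xi\mathbf z_\Omega$.
>       - Compute $A_t=\mathrm T(\mathbf b)$ on $\mathbb G$, and put $\mathbf y^t=\mathbf b_{A_t}$.
>    4. Choose $t$ minimizing $f(\mathbf y^t)$. Set $\mathbf x^{i+1}=\mathbf y^t$ and $A=A_t$.

The algorithm needs neither $s$ nor $\delta$.

## 4 Theoretical Analysis of Graph-Cmp with Spare Components

In this section $f$ is $(\delta,s)$-WRSC with $s\ge1$, and $L=2+\ln(1+g/s)$.

**Definition 2 (Piece system).** A piece system with *mismatch* $m\in\{0,\dots,g\}$ is a family of disjoint connected sets, called pieces, with at most $K$ nodes in total. Exactly $g-m$ pieces are marked *common*, and their union is denoted by $C$. The other pieces are *private*.

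Pieces may be adjacent. Any union of at most $g+s$ pieces belongs to $\mathbb M(K,g+s)$.

**Lemma 4.1.** In a piece system, let $Z$ be the union of $C$ and $\ell$ private pieces, and put $\theta=\sqrt{\max\{1,\ell/(s+m)\}}$. Let $\mathbf y$ be supported on $C$ and at most $m$ private pieces, which need not lie in $Z$. Put $\beta=\|\mathbf y-\mathbf y_C\|$. Then there is a polygonal path from $\mathbf y$ to $\mathbf y_C$, of length at most $2\beta$, along which $\Psi(\cdot)_Z$ has total variation at most $\theta L\delta\beta$.

*Proof.* Let $0\le i\le m$. Suppose that $\mathbf p$ and $\mathbf p'$ are both supported on $C$ and one collection of at most $m-i$ private pieces. Add to these pieces $s+i$ private pieces of $Z$, chosen uniformly at random, or all of them if $\ell\le s+i$. The union lies in $\mathbb M(K,g+s)$. It contains each node of $Z$ with probability at least $(s+i)/(\theta^2(s+m))$. Squaring the WRSC inequality and taking expectations gives
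$$\|(\Psi(\mathbf p)-\Psi(\mathbf p'))_Z\|\le\theta\delta\sqrt{\frac{s+m}{s+i}}\ \|\mathbf p-\mathbf p'\|.\tag{2}$$

The lemma is trivial for $m=0$. Otherwise write $\mathbf y-\mathbf y_C=\sum_{j=1}^m\mathbf y_j$ as a sum over private pieces, padded with zeros and ordered by nondecreasing norm. Define
$$\mathbf p(\tau)=\mathbf y_C+\sum_{j=1}^m\Big(1-\frac{\tau}{s+j}\Big)_+\mathbf y_j,\qquad0\le\tau\le s+m.$$
Let $I_0=[0,s+1]$, and let $I_i=[s+i,s+i+1]$ for $1\le i<m$. On $I_i$ only the terms $j>i$ are present, so (2) applies with this $i$. By Chebyshev's sum inequality, on $I_i$ we have
$$\|\dot{\mathbf p}\|^2=\sum_{j>i}\frac{\|\mathbf y_j\|^2}{(s+j)^2}\le\frac{\beta^2}{m-i}\sum_{j=i+1}^m\frac1{(s+j-1)(s+j)}=\frac{\beta^2}{(s+i)(s+m)}.$$
The total variation is therefore at most
$$\theta\delta\beta\Big(\frac{s+1}{s}+\sum_{i=1}^{m-1}\frac1{s+i}\Big)\le\theta L\delta\beta.$$
The length is at most
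$$\frac{\beta}{\sqrt{s+m}}\Big(\frac{s+1}{\sqrt s}+\sum_{i=1}^{m-1}\frac1{\sqrt{s+i}}\Big)\le\frac{\beta}{\sqrt{s+m}}\Big(2\sqrt s+\int_s^{s+m}\frac{d\tau}{\sqrt\tau}\Big)=2\beta.\qquad\blacksquare$$

Two sets $A,B$ with at most $g$ components each and $|A\cup B|\le K$ determine a piece system. Link a component of $A$ to a component of $B$ when they intersect, and take the union of each resulting class as a piece. Mark a piece common if it meets both sets. Each common piece uses at least one component of each set. Hence at most $m$ private pieces come from $A$, and at most $m$ come from $B$. We call $m$ the mismatch of $A$ and $B$.

**Lemma 4.2.** Let $A,B$ be as above, and let $\mathbf x\in\mathbb R^A$ and $\mathbf y\in\mathbb R^B$.

(a) Let $Z\supseteq A\cup B$ have at most $K$ nodes and at most $2m+1$ components disjoint from $A\cup B$. Then
$$\|(\Psi(\mathbf x)-\Psi(\mathbf y))_Z\|\le3L\delta\|\mathbf x-\mathbf y\|.$$

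(b) We have
$$\Big|\xi\big(f(\mathbf x)-f(\mathbf y)-\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle\big)-\tfrac12\|\mathbf x-\mathbf y\|^2\Big|\le7L\delta\|\mathbf x-\mathbf y\|^2.$$

*Proof.* Repeatedly assign an unassigned node of $Z$ to an adjacent piece. What remains are the components of $Z$ disjoint from $A\cup B$, and we make each of them a private piece. Now $\ell\le4m+1$, so $\theta\le2$.

Put $\alpha=\|\mathbf x-\mathbf x_C\|$, $\beta=\|\mathbf y-\mathbf y_C\|$ and $\chi=\|\mathbf x_C-\mathbf y_C\|$. Then $\alpha^2+\beta^2+\chi^2=\|\mathbf x-\mathbf y\|^2$. Travel from $\mathbf y$ to $\mathbf y_C$ by Lemma 4.1, then straight to $\mathbf x_C$, and then to $\mathbf x$ by Lemma 4.1 in reverse. This path has length at most $2\alpha+2\beta+\chi\le3\|\mathbf x-\mathbf y\|$. On the middle segment, (2) applies with $i=m$. Since $L\ge2$, the total variation of $\Psi(\cdot)_Z$ is at most
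$$\theta\delta(L\alpha+L\beta+\chi)\le\theta\delta\sqrt{2L^2+1}\,\|\mathbf x-\mathbf y\|\le\tfrac32\theta L\delta\|\mathbf x-\mathbf y\|.$$
This proves (a).

For (b), take $Z=A\cup B$, so that $\theta\le\sqrt2$. The path stays in $\mathbb R^Z$, and $\Psi$ is the gradient of $\frac12\|\cdot\|^2-\xi f$. The left side of (b) thus equals $\big|\int\langle\Psi(\mathbf p)-\Psi(\mathbf y),d\mathbf p\rangle\big|$. This is at most the length times the total variation, and $3\cdot\frac32\sqrt2<7$. $\blacksquare$

**Theorem 4.3.** If $\delta<1/(L+1)$, then at most one model vector satisfies $\nabla f=\mathbf 0$.

*Proof.* Let $\mathbf x\in\mathbb R^A$ and $\mathbf y\in\mathbb R^B$ be two such vectors, with $A,B\in\mathbb M(k,g)$. Both are fixed by $\Psi$. By symmetry assume $\beta:=\|\mathbf y-\mathbf y_C\|\le\|\mathbf x-\mathbf x_C\|$. The set $Z=C\cup A$ lies in $\mathbb M(K,g)$ and has $\theta=1$. Put $D=\|\mathbf x-\mathbf y_C\|\ge\beta$. Applying WRSC to $\mathbf x,\mathbf y_C$ and Lemma 4.1 to $\mathbf y$ gives
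$$D=\|(\Psi(\mathbf x)-\Psi(\mathbf y))_Z\|\le\delta D+L\delta\beta\le(L+1)\delta D.$$
Hence $D=\beta=0$. $\blacksquare$

**Theorem 4.4.** If $\delta\le1/(1000L)$, then for every model vector $\mathbf x^*$ the iterates of Algorithm 1 satisfy
$$\|\mathbf x^{i+1}-\mathbf x^*\|\le0.99\,\|\mathbf x^i-\mathbf x^*\|+12\varepsilon.$$

*Proof.* Let $\mathbf x^*\in\mathbb R^B$ with $B\in\mathbb M(k,g)$, and let $\mathbf r=\mathbf x^i-\mathbf x^*$. Let $m$ be the mismatch of the current set $A$ and $B$. Consider the budget $t=\min(2^j,g)$, where $2^j$ is the least power of two exceeding $m$. Then $\min(m+1,g)\le t\le2m+1$. Let $\Gamma,\Omega,\mathbf b$ be computed for this $t$.

*The gradient.* A component of $\Omega$ disjoint from $A$ is a component of the output of $\mathrm H_t$, so there are at most $t$ of them. Thus $Z=\Omega\cup B$ meets the hypotheses of Lemma 4.2(a). Also $\gamma(Z)\le3g$, so $\xi\|\nabla_Zf(\mathbf x^*)\|\le\sqrt3\,\varepsilon$. The vector
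$$\mathbf e=\xi\mathbf z-\mathbf r=\xi\nabla f(\mathbf x^*)-\big(\Psi(\mathbf x^i)-\Psi(\mathbf x^*)\big)$$
therefore satisfies
$$\omega:=\|\mathbf e_Z\|\le3L\delta\|\mathbf r\|+2\varepsilon.$$

*The head step.* The image of $B$ in $\mathbb G/A$ has at most $k$ nodes and at most $\min(m+1,g)\le t$ components. Hence $\|\mathbf z_\Gamma\|\ge c_H\|\mathbf z_{B\setminus A}\|$. Outside $A$ we have $\xi\mathbf z=\mathbf e-\mathbf x^*$. With $\nu=\|\mathbf x^*_{A^c}\|\le\|\mathbf r\|$, this gives
$$\|\mathbf x^*_\Gamma\|\ge c_H\nu-(1+c_H)\omega.$$
Since $\nu^2=\|\mathbf x^*_\Gamma\|^2+\|\mathbf x^*_{\Omega^c}\|^2$, the Cauchy–Schwarz inequality gives $c_H\|\mathbf x^*_\Gamma\|+\sqrt{1-c_H^2}\,\|\mathbf x^*_{\Omega^c}\|\le\nu$. Consequently
$$\|\mathbf x^*_{\Omega^c}\|\le\sqrt{1-c_H^2}\,\nu+\frac{c_H(1+c_H)}{\sqrt{1-c_H^2}}\,\omega\le0.964\|\mathbf r\|+0.352\,\omega.$$

*The tail step.* We have $\mathbf b=\mathbf x^*_\Omega-\mathbf e_\Omega$. Hence $\|\mathbf b-\mathbf b_B\|\le\omega$ and $\|\mathbf y^t-\mathbf b\|\le c_T\omega$. It follows that
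$$D:=\|\mathbf y^t-\mathbf x^*\|\le\|\mathbf x^*_{\Omega^c}\|+(1+c_T)\omega\le0.964\|\mathbf r\|+4\omega\le0.976\|\mathbf r\|+8\varepsilon.$$

*The selection step.* Let $D'=\|\mathbf x^{i+1}-\mathbf x^*\|$. Every candidate $\mathbf y$ satisfies $\xi|\langle\nabla f(\mathbf x^*),\mathbf y-\mathbf x^*\rangle|\le\sqrt2\,\varepsilon\|\mathbf y-\mathbf x^*\|$. Since $f(\mathbf x^{i+1})\le f(\mathbf y^t)$, two applications of Lemma 4.2(b) give
$$D'^2-D^2\le14L\delta\,(D^2+D'^2)+3\varepsilon(D+D').$$
If $D'>D$, division by $D+D'$ gives $D'-D\le0.014D'+3\varepsilon$. In either case,
$$D'\le(D+3\varepsilon)/0.986\le0.99\|\mathbf r\|+12\varepsilon.\qquad\blacksquare$$

**Theorem 4.5.** Under the same hypothesis, for any $\eta>0$, Graph-Cmp reaches a vector $\hat{\mathbf x}$ supported in a member of $\mathbb M(k_T,g)$ with $\|\hat{\mathbf x}-\mathbf x^*\|\le\eta+1200\varepsilon$. It does so in time
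$$O\Big(\big(T+(n+|\mathbb E|)\log^3n\big)\log(2g)\log(2+\|\mathbf x^*\|/\eta)\Big),$$
where $T$ is the cost of evaluating $f$ and $\nabla f$ once.

*Proof.* Theorem 4.4 gives $\|\mathbf x^i-\mathbf x^*\|\le0.99^i\|\mathbf x^*\|+1200\varepsilon$. An iteration uses one gradient, one contraction, and $O(\log 2g)$ function values and approximate projections. $\blacksquare$

## 5 Theoretical Analysis with Too Few Spare Components

We now show that the logarithm cannot be removed by any algorithm. The construction adapts two classical devices: the logarithmic cutoff of potential theory, and the hiding of a solution in a small region [Nemirovski and Yudin, 1983]. The main task is to keep the function convex on all of $\mathbb R^n$.

Let $c_0>0$ be a small absolute constant, fixed below. Let $0<\delta<1$, and suppose that
$$0\le s\le\bar s:=c_0\,g\,e^{-3/\delta}.\tag{3}$$
Assume that $\mathbb G$ contains a set $U$ of $N\ge2g$ nodes at pairwise distance at least $K$. A path with $NK$ nodes is an example. Every $W\in\mathbb M(K,g+s)$ then has $|W\cap U|\le g+s$.

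Put $a=2\sqrt{\bar s}$, $R=\sqrt g/4$ and $w(\rho)=(a+\rho)/(a+R)$. Define $\lambda$ on $[0,\infty)$ by
$$\lambda(0)=0,\qquad\lambda'(\rho)=\frac{\kappa\,(1-w(\rho))_+^2}{a+\rho},$$
with $\kappa$ chosen so that $\lambda(R)=1$. Since $(1-w)^2\ge1-2w$,
$$\frac1\kappa\ge\ln\Big(1+\frac Ra\Big)-2\ge\frac3{2\delta}+\frac12\ln\frac1{c_0}-5.\tag{4}$$
We may thus take $\kappa$ smaller than any fixed constant. The function $\lambda$ is $C^2$ and concave. It increases strictly on $[0,R]$ and equals $1$ afterwards. From $-\lambda''=\kappa(1-w^2)_+/(a+\rho)^2$ we obtain
$$\lambda\le\frac{\kappa\rho}{a},\qquad0\le\lambda'\le\frac\kappa{a+\rho},\qquad\frac{\lambda'}{a+\rho}\le-\lambda''\le\frac\kappa{(a+\rho)^2}.\tag{5}$$

For $S\subseteq U$ with $|S|=g$, the indicator $\mathbf 1_S$ is a model vector. Write $r=\|\mathbf x-\mathbf 1_S\|$ and $\sigma=\sum_{j\in U\setminus S}x_j$. For $\Delta\in[\bar s,2\bar s]$, so that $2\Delta\le a^2$, define
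$$\Phi(\rho)=\rho r-\frac{\rho^2}2-\lambda(\rho)\sigma+\Delta\lambda(\rho)^2,\qquad F_\Delta(\mathbf x)=\max_{\rho\ge0}\Phi(\rho),\qquad f_S=\frac1{\bar s}\int_{\bar s}^{2\bar s}F_\Delta\,d\Delta.$$
Let $\mathcal B_S$ be the closed ball of radius $2R=\sqrt g/2$ about $\mathbf 1_S$.

**Lemma 5.1.** The function $f_S$ is convex, differentiable and nonnegative, and $f_S(\mathbf 1_S)=0$. Outside $\mathcal B_S$ it equals a function $f_0$ that does not depend on $S$.

*Proof.* Each $F_\Delta$ is a maximum of convex functions of $\mathbf x$, and $F_\Delta\ge\Phi(0)=0$. By (5) and $|\sigma|\le\sqrt N r$,
$$\Phi(\rho)\le\big(1+\kappa\sqrt N/a\big)\rho r-(1-\kappa^2)\rho^2/2.$$
So $F_\Delta$ is bounded by a multiple of $r^2$, uniformly in $\Delta$. Hence $F_\Delta$ and $f_S$ have value and gradient zero at $\mathbf 1_S$.

Fix $\mathbf x\ne\mathbf 1_S$. The map $\Delta\mapsto F_\Delta(\mathbf x)$ is convex, and $\lambda(\rho)^2$ is a subgradient for every maximizer $\rho$. For almost every $\Delta$, all maximizers therefore have the same value of $\lambda$. The maximizer is then unique, because $\lambda$ increases strictly on $[0,R]$ and $\Phi$ is strictly concave on $[R,\infty)$. By Danskin's theorem, $F_\Delta$ is differentiable at $\mathbf x$ for these $\Delta$. The functions $F_\Delta$ are locally Lipschitz uniformly in $\Delta$, so $f_S$ is differentiable at $\mathbf x$ by dominated convergence.

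Finally let $r>2R$, and put
$$h=\frac{r^2}2-\sigma+\Delta=\frac{\|\mathbf x\|^2}2-\sum_{j\in U}x_j+\frac g2+\Delta.$$
The maximum of $\Phi$ over $\rho\ge R$ is $\Phi(r)=h$. For $\rho\le R$, concavity gives $\rho\le R\lambda(\rho)$, and so $\Phi(\rho)\le\lambda(\rho)(Rr-\sigma+\Delta)\le\lambda(\rho)h$. Thus $F_\Delta=\max(0,h)$, which does not involve $S$. $\blacksquare$

**Lemma 5.2.** If $c_0$ is small enough, then $f_S$ is $(\delta,s)$-WRSC with $\xi=1$. Moreover, $f_S>0$ on $\mathbb R^W\setminus\{\mathbf 1_S\}$ for every $W\in\mathbb M(K,g+s)$.

*Proof.* Both claims concern restrictions to the subspaces $\mathbb R^W$ and are preserved by averaging. So fix $\Delta$, $W$ and $\mathbf x\in\mathbb R^W\setminus\{\mathbf 1_S\}$. Constants in $O(\cdot)$ are absolute.

*Step 1: the component constraint.* Let $q=|S\setminus W|$, $\mathbf d=(\mathbf x-\mathbf 1_S)_W$ and $\mathbf v=\mathbf 1_{(W\cap U)\setminus S}$. Then $r^2=q+\|\mathbf d\|^2$ and $\sigma=\langle\mathbf v,\mathbf d\rangle$. Since $|W\cap U|\le g+s$, we have $\|\mathbf v\|^2\le\bar s+q$. Hence
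$$\|\mathbf v\|\le a+r,\qquad|\sigma|\le\|\mathbf v\|\|\mathbf d\|\le\min\Big\{\frac{\bar s+r^2}2,\ \frac{r(a+r)}2\Big\}.\tag{6}$$
The last bound uses $\|\mathbf v\|\le a/2+\sqrt q$ and $\sqrt q\,\|\mathbf d\|\le r^2/2$.

*Step 2: positivity.* If $r\le a$, then (5) and (6) give $\Phi(r)\ge(\frac12-\kappa)r^2>0$. If $r>a$, then $r^2>4\bar s$, and with $\lambda=\lambda(r)\in[0,1]$ we get
$$\Phi(r)\ge(1-\lambda)\frac{r^2}2+\bar s\Big(\lambda^2-\frac\lambda2\Big)\ge\bar s\Big(2-\frac52\lambda+\lambda^2\Big)>0.$$
So $F_\Delta(\mathbf x)>0$, and every maximizer is positive.

*Step 3: the maximizer is unique and close to $r$.* We have
$$\Phi'=r-\rho-\lambda'\cdot(\sigma-2\Delta\lambda),\qquad\Phi''=-1-\lambda''\cdot(\sigma-2\Delta\lambda)+2\Delta\lambda'^2.$$
At a maximizer $\rho<r$, the equation $\Phi'=0$ forces $\sigma-2\Delta\lambda>0$. Then (5) gives $0\ge\Phi''\ge-1+(r-\rho)/(a+\rho)$. Hence all maximizers lie in the interval
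$$J=\{\rho\ge0:a+r\le2(a+\rho)\}.$$
By (5), $2\Delta\lambda\lambda'\le\kappa^2\rho$ and $2\Delta(\lambda'^2+\lambda|\lambda''|)\le\kappa^2$. Together with (6), these give
$$|\Phi''(\rho)+1|\le\frac\kappa2\Big(\frac{a+r}{a+\rho}\Big)^2+\kappa^2,\qquad|\rho-r|\le\frac{\kappa r}2\cdot\frac{a+r}{a+\rho}+\kappa^2\rho.\tag{7}$$
The first inequality holds for all $\rho$, and the second holds at a maximizer. By the first, $\Phi$ is strictly concave on $J$, so the maximizer is unique. By the second, $\rho=(1+O(\kappa))r$, and therefore $(a+r)/(a+\rho)=1+O(\kappa)$.

Put $\mu=-\Phi''(\rho)$ and $\mathbf u=\mathbf d/r$. By (5)–(7), each of the three quantities
$$|\rho/r-1|,\qquad|1/\mu-1|,\qquad\lambda'(\rho)\|\mathbf v\|\|\mathbf u\|$$
is at most $\kappa/2+O(\kappa^2)$. Also $\lambda'(\rho)\|\mathbf v\|\le2\kappa$.

*Step 4: the Hessian.* All derivatives are now taken within $\mathbb R^W$. The maximizer is unique and locally bounded, so it is continuous in $\mathbf x$. By the implicit function theorem it is $C^1$, with gradient $(\mathbf u-\lambda'\mathbf v)/\mu$. The gradient of $F_\Delta$ is $\rho\mathbf u-\lambda\mathbf v$, and the Jacobian of $\mathbf u$ is $(\mathbf I-\mathbf u\mathbf u^{\mathsf T})/r$. Thus
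$$\nabla^2F_\Delta-\mathbf I=\Big(\frac\rho r-1\Big)(\mathbf I-\mathbf u\mathbf u^{\mathsf T})+\Big(\frac1\mu-1\Big)\mathbf u\mathbf u^{\mathsf T}+\frac{\lambda'^2\mathbf v\mathbf v^{\mathsf T}-\lambda'(\mathbf u\mathbf v^{\mathsf T}+\mathbf v\mathbf u^{\mathsf T})}\mu.$$
Since $\|\mathbf u\|\le1$, the matrices $\mathbf I-\mathbf u\mathbf u^{\mathsf T}$ and $\mathbf u\mathbf u^{\mathsf T}$ are positive semidefinite and sum to $\mathbf I$. The first two terms together therefore have norm at most $\kappa/2+O(\kappa^2)$. The third has norm at most $\kappa+O(\kappa^2)$. For an absolute constant $c_1$ and small enough $c_0$, inequality (4) gives
$$\|\nabla^2F_\Delta-\mathbf I\|\le\tfrac32\kappa(1+c_1\kappa)\le\frac{3/2}{1/\kappa-c_1}\le\delta.$$
The restriction of $F_\Delta$ is convex and differentiable everywhere, so its gradient is continuous. A segment contains at most one exceptional point $\mathbf 1_S$. Integrating the Hessian along segments proves WRSC. $\blacksquare$

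**Theorem 5.3.** There is an absolute constant $c_0>0$ with the following property. Let $0<\delta<1$ and $0\le s\le c_0ge^{-3/\delta}$. Let $\mathbb G$ have $N\ge2g$ nodes at pairwise distance at least $K$.

(a) Some convex differentiable $(\delta,s)$-WRSC function has two nonzero model vectors with disjoint supports as global minimizers.

(b) There is a family of convex differentiable $(\delta,s)$-WRSC functions, with $\xi=1$, for each of which Problem (1) has a unique solution $\mathbf x^*$ and $\nabla f(\mathbf x^*)=\mathbf 0$. Suppose that a randomized algorithm makes at most $Q$ value and gradient queries at arbitrary points of $\mathbb R^n$. If on every member it achieves $\|\hat{\mathbf x}-\mathbf x^*\|\le\frac12\|\mathbf x^*\|$ with probability at least $1/2$, then
$$Q+1\ge\frac12\Big(\frac N{4g}\Big)^{g/2}.$$

*Proof.* (a) Choose disjoint $S,S'\subseteq U$ of size $g$. The balls $\mathcal B_S$ and $\mathcal B_{S'}$ are disjoint. By Lemma 5.1, the function $f=f_S+f_{S'}-f_0$ agrees near each point with $f_S$ or with $f_{S'}$. Convexity, differentiability and a Lipschitz bound on a subspace are local properties, so $f$ inherits them. It is nonnegative and vanishes at $\mathbf 1_S$ and $\mathbf 1_{S'}$.

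(b) The functions $f_S$ have the stated properties by Lemmas 5.1 and 5.2. Draw $S$ uniformly at random. If a point lies in both $\mathcal B_S$ and $\mathcal B_{S'}$, then $\|\mathbf 1_S-\mathbf 1_{S'}\|^2\le g$, so $|S\cap S'|\ge g/2$. For fixed $S'$, a union bound over its subsets of size $\lceil g/2\rceil$ shows that this has probability at most $p=2^g(g/N)^{g/2}$. Hence any fixed point lies in $\mathcal B_S$ with probability at most $p$.

Fix the algorithm's random bits and run it on $f_0$. Unless one of its queries or its output lies in $\mathcal B_S$, it runs identically on $f_S$ and fails. Its average success probability is therefore at most $(Q+1)p$. $\blacksquare$

**Remark 1.** As $g/s\to\infty$ with $s\ge1$, uniqueness holds for $\delta\le(1-o(1))/\ln(g/s)$ by Theorem 4.3. It can fail at $\delta=(3+o(1))/\ln(g/s)$ by Theorem 5.3. For small $\delta$, both uniqueness and efficient recovery thus have their threshold at $s=g\,e^{-\Theta(1/\delta)}$, rounded up to a positive integer.

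**Remark 2.** Condition (3) always holds for $s=0$. Theorem 6.3 of Chen and Zhou [2016] therefore cannot hold as stated with WRSC on $\mathbb M(8k,g)$. With exact projections and small $\delta$, it would make the iterates converge to both minimizers in Theorem 5.3(a). The gap is the assertion $\operatorname{supp}(\mathbf x^i-\mathbf x)\in\mathbb M(6k,g)$, since this set may have $2g$ components. The later hypothesis of Zhou et al. [2019] avoids the issue by covering unions of supports.

## 6 Application in $k$-Sparse and Linear Models

On a graph with no edges and $g=k$, the model is ordinary $k$-sparsity, and sorting gives exact projections. For $s\le k$, Definition 1 becomes the condition $C(k+s,\xi,\delta)$ of Yuan et al. [2014]. We may take $U=[n]$, so Theorems 4.5 and 5.3 give the following.

**Corollary 6.1.** There are absolute constants $c,c'>0$ such that, for $1\le s\le k$ and $n\ge2k$, the following hold for the recovery of a $k$-sparse stationary point under $C(k+s,\xi,\delta)$.

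- If $\delta\le c/\ln(2k/s)$, then $O(\log(2k)\log(2/\eta))$ queries give relative error $\eta\in(0,1)$.
- If $c'/\ln(2k/s)\le\delta<1$, then relative error $1/2$ requires at least $\frac12(n/4k)^{k/2}-1$ queries, even for convex costs.

For quadratic costs the logarithm disappears. The argument is the standard block decomposition [Needell and Tropp, 2009], which we include for comparison.

**Lemma 6.2.** If $g\ge2$ and a quadratic $f$ is $(\delta,0)$-WRSC, then it is $(6\delta,g)$-WRSC.

*Proof.* Let $\mathbf M=\mathbf I-\xi\nabla^2f$. Split the components of $S\in\mathbb M(K,2g)$ into six groups $S_1,\dots,S_6$, each with at most $\lfloor g/2\rfloor$ components. Every $S_i\cup S_j$ lies in $\mathbb M(K,g)$. For $\mathbf x,\mathbf y\in\mathbb R^S$, it follows that
$$|\mathbf x^{\mathsf T}\mathbf M\mathbf y|\le\delta\sum_{i,j}\|\mathbf x_{S_i}\|\|\mathbf y_{S_j}\|\le6\delta\|\mathbf x\|\|\mathbf y\|.\qquad\blacksquare$$

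By Theorem 4.5, least squares with $g\ge2$ is therefore efficiently solvable with no spare component once $\delta$ is below an absolute constant. By Theorem 5.3, no such statement holds for convex costs, even with $o(g)$ spare components.

## 7 Conclusion and Future Work

For general nonlinear costs, the quantity that governs recovery with $s$ spare components is $\delta\ln(g/s)$. We determined its critical value up to absolute constants. The exact constant remains open: for uniqueness it lies asymptotically between $1$ and $3$, and we did not optimize the constants of Graph-Cmp. Our hard functions are built for the proof. It would be useful to know whether a common statistical loss also incurs the logarithm.
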